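# Exact minimax change point localization in high dimensions by averaged pairwise Bayes factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact minimax accuracy for locating multiple change points in the mean and covariance of a high-dimensional Gaussian sequence whose coordinates are arbitrarily dependent. Let $n$ be the sample size, $\delta$ the spacing and $K$ a bound on the number of changes. Let $\psi\to0$ be the signal in the most affected coordinate or pair, and $q$ the number of coordinates or pairs. When $\log K=o(\delta\psi^2)$, the sharp threshold for counting the changes is $\delta\psi^2=\max\{4\log q,\,2\log(qn/\delta)\}$. Above it, localization is exactly as hard as in one dimension with a known jump $\psi_*$, where $\psi_*^2=\psi^2-4\log q/\delta$. We obtain the limiting minimax coverage probability for each change point, and the sharp simultaneous error $4\log K/\psi_*^2$. This closes the logarithmic gap left by Kim, Lee and Lin (2024). The estimator replaces the maximum of pairwise Bayes factors by a time average of posterior weights.

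## 1 Introduction

In genomic and financial panels, a structural break is often most visible in one variable or in the relation between two variables. This suggests measuring a change by its largest standardized component. Such panels are also strongly dependent, so it is desirable to leave the covariance matrix unrestricted.

Let $X_t\sim N_p(\mu_t,\Sigma_t)$, $t=1,\dots,n$, be independent, with each $\Sigma_t$ positive definite. The change points $i_1<\dots<i_{K_0}$ are the times $t$ at which $(\mu_t,\Sigma_t)\ne(\mu_{t-1},\Sigma_{t-1})$. Put $i_0=1$ and $i_{K_0+1}=n+1$. The goal is to estimate $K_0$ and the $i_k$.

Kim, Lee and Lin (2024), henceforth KLL, studied this problem using the maximum pairwise Bayes factor of Lee, Lin and Dunson (2021). For a window $n_w$ not exceeding the spacing, and a signal $\psi^2\ge C\log(n_w\vee p)/n_w$, they recover $K_0$ and locate every change within $n_w$. Their lower bounds are of order $\psi^{-2}$, which leaves a factor $\log(n_w\vee p)$.

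Our contribution has three parts. First, we find the exact threshold for recovering $K_0$. Second, we construct an estimator whose error for each change point is of order $\psi_*^{-2}$, where
$$\psi_*^2=\psi^2-\frac{4\log q}{\delta}.\tag{1}$$
Third, we prove lower bounds that match in the constant. Dependence therefore has an exact price: the whole amount $4\log q/\delta$ needed to find the change is lost for locating it, and nothing more is lost. The same theory covers simultaneous changes in mean and covariance.

Several tools are classical. Time averaging of posterior weights is the progressive mixture rule of Barron (1987), Yang (2000) and Catoni (2004), and the product identity behind it also appears in Cover (1991). Projecting on a direction learned from separate data follows Wang and Samworth (2018). The limiting likelihood ratio and the efficiency of Bayes rules are due to Ibragimov and Has'minskii (1981). The lower bounds use truncated second moments, as in Ingster (1997).

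Sections 2 and 3 treat the mean and covariance structures. Section 4 discusses limitations, and the Appendix contains the proofs.

### 1.1 Notation

All parameters may depend on $n$, and limits are taken as $n\to\infty$. We write $E_k$ and $\operatorname{Var}_k$ for the mean and variance of a function of one observation from $[i_k,i_{k+1})$. Clipping is denoted by $[y]_b=(-b)\vee(y\wedge b)$. For an integer $r\ge0$, let
$$A_k(r)=\{\hat K=K_0,\ |\hat i_k-i_k|\le r\},\qquad A(r)=\{\hat K=K_0,\ |\hat i_k-i_k|\le r\text{ for all }k\}.$$
Let $W$ be a two-sided standard Brownian motion, $Z(t)=e^{W(t)-|t|/2}$, and
$$G(x)=E\left[\max_{z\in\mathbb R}\frac{\int_{z-x}^{z+x}Z(t)\,dt}{\int_{\mathbb R} Z(t)\,dt}\right],\qquad x>0.\tag{2}$$
Since $Z$ is positive and integrable, $G$ is continuous and increases strictly from $0$ to $1$.

## 2 Change point detection in the mean structure

In this section a *block* is one coordinate, $q=p$ is the number of blocks, and $\mathcal F$ is the set of nonconstant affine functions of a single block. The size of the $k$th change is defined by
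$$\psi_k^2=\max_{f\in\mathcal F}\frac{2(E_kf-E_{k-1}f)^2}{\operatorname{Var}_kf+\operatorname{Var}_{k-1}f}.\tag{3}$$

For integers $K\ge2$ and $\delta\le n$, let $\mathcal P$ be the class of distributions with $0\le K_0\le K$, all segments of length at least $\delta$, and all $\psi_k\ge\psi$. Let $\mathcal P^\circ$ be its subclass with $\Sigma_t\equiv\Sigma$. On $\mathcal P^\circ$ we have $\psi_k^2=\max_j(\mu_{i_k,j}-\mu_{i_{k-1},j})^2/\sigma_{jj}$, which is the criterion of KLL.

Put
$$\Lambda=\max\{4\log q,\ 2\log(qn/\delta)\}.$$
We use the following conditions, the last only for lower bounds.

- **(A1)** $\psi\to0$ and $\log K=o(\delta\psi^2)$.
- **(A2)** $\delta\psi^2\ge(1+\epsilon)\Lambda$ for a fixed $\epsilon>0$.
- **(A3)** $p\to\infty$ and $n\ge2(K+1)\delta$.

Only the lower bound $\psi$ tends to zero. The actual changes may be arbitrarily large.

### 2.1 Testing for and counting change points

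The procedure takes $(K,\delta,\psi)$ as input. Set
$$\eta=\frac1{\log\min\{\delta\psi^2/\log K,\ 1/\psi\}},\quad h=\lceil\eta^2\delta\rceil,\quad H=\lceil\eta\delta\rceil,\quad D=\lceil\delta/\eta\rceil,\quad b=\psi^{-1/2}.$$

Given a left sample and a right sample, fit a Gaussian law to each block of each sample by maximum likelihood. Let $\hat m_\pm(f)$ and $\hat s_\pm^2(f)$ be the fitted means and variances of $f$, and put $\hat s^2=(\hat s_-^2+\hat s_+^2)/2$. The $\hat m_\pm(f)$ are simply the sample averages of $f$.

**The local fit at $(l,g)$.** Consider the pairs $(X_{l-t},X_{l+t-1})$ for $1\le t\le\delta-g$. The first $g$ pairs form the *core* and are set aside. The next $g$ form the *pilot* sample, and the next $g$ the *validation* sample. The remaining $N=\delta-4g$ form the *training* sample, relabelled $(X_t^-,X_t^+)$, $t=1,\dots,N$.

From the pilot sample, form the $2p$ standardized functions
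$$\mathcal N=\{\pm(x_j-\hat m_-(x_j))/\hat s(x_j):1\le j\le p\}.$$
For $f\in\mathcal N$, put
$$Y_{t,f}=\frac\psi2\big\{[f(X_t^+)]_b-[f(X_t^-)]_b\big\},\qquad B_{t,f}=\prod_{s=1}^t(1+Y_{s,f}).$$
Given the magnitudes $|Y_{s,f}|$, the product $B_{t,f}$ is a Bayes factor for their signs. It compares success probabilities $(1+|Y_{s,f}|)/2$ with the value $1/2$ that holds under no change.

Instead of maximizing over $f$, we average the posterior weights over time:
$$u_t=\frac{\sum_{f\in\mathcal N}B_{t-1,f}\,[f]_b}{\sum_{f\in\mathcal N}B_{t-1,f}},\qquad U=\frac1N\sum_{t=1}^Nu_t.\tag{4}$$

For a function $F$, let $\bar F_\pm$ be its two validation means and $\hat\Delta(F)=\bar F_+-\bar F_-$. Let $\hat v(F)$ be the average of its two empirical validation variances. Put $U'=U^2\wedge b$. The output of the fit is
$$T=\begin{cases}\operatorname{sign}\{\hat\Delta(U')\}\,U'&\text{if }\hat\Delta(U)\le\eta<|\hat\Delta(U')|,\\ U&\text{otherwise.}\end{cases}$$
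The first case handles changes that alter the variance of $U$.

**Step 1 (screening).** For each $l\in h\mathbb Z$, compare the samples $[l-D,l)$ and $[l+h,l+\delta)$ if both lie in $[1,n]$. Raise an alarm at $l$ if
$$\max_{f\in\mathcal F}\frac{|\hat m_+(f)-\hat m_-(f)|}{\hat s(f)}>(1-2\eta)\psi.$$
The *candidates* are the points $l\in h\mathbb Z$ that lie within $3KD$ of an alarm or of time $1$, and for which the fit at $(l,h)$ is defined.

**Step 2 (counting).** Accept a candidate $l$ if the fit at $(l,h)$ gives $\hat\Delta(U)>2\eta\psi$. Split the accepted points into groups at gaps longer than $\delta/2$. Let $\hat K$ be the number of groups, and $\tilde i_k$ the first point of group $k$.

**Theorem 2.1.**

(i) *Under (A1) and (A2), $\inf_{P\in\mathcal P}P(\hat K=K_0)\to1$.*

(ii) *Suppose that $\psi\to0$, (A3) holds, and $\delta\psi^2\le(1-\epsilon)\Lambda$ for a fixed $\epsilon\in(0,1)$. Then every estimator satisfies $\limsup\inf_{P\in\mathcal P^\circ}P(\hat K=K_0)\le1/2$.*

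In particular, rejecting when $\hat K\ge1$ is a consistent test for the existence of a change. KLL require $n_w\psi^2>46\log(n_w\vee p)$, whereas the exact threshold is $4\log p$ whenever $p\ge n/\delta$.

Pilliat, Carpentier and Verzelen (2023) found optimal detection conditions for multiple changes, up to constants, under a known spherical covariance. Sharp testing constants for independent coordinates appear in Chan and Walther (2015) and Xiang and Gao (2024), and the two terms of $\Lambda$ are thresholds of that familiar type. Theorem 2.1 shows that their maximum suffices for counting under any dependence.

### 2.2 Estimation of change points

Fix a radius $r$. Independently of the data, draw $\omega$ uniformly from $\{0,\dots,H-1\}$ and draw independent standard normal variables $\varepsilon_t$.

**Step 3 (localization).** For each $k\le\hat K$, let $l$ be the point of $\omega+H\mathbb Z$ nearest to $\tilde i_k$, with ties broken to the left. Compute the fit at $(l,H)$ and put $\beta=\psi_*/\hat\Delta(T)$. If either is undefined, set $\hat i_k=\tilde i_k$. Otherwise define, for $t$ in the core $[l-H,l+H)$,
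$$V_t=\beta\Big\{T(X_t)-\frac{\bar T_++\bar T_-}2\Big\}+\big\{(1-\beta^2\hat v(T))\vee0\big\}^{1/2}\varepsilon_t.$$

Consider the working model in which $V_t$ changes from $N(-\psi_*/2,1)$ to $N(\psi_*/2,1)$ at a uniformly distributed time. Its posterior is
$$\Pi(i)\propto\exp\Big(\psi_*\sum_{t=i}^{l+H-1}V_t\Big),\qquad l-H\le i\le l+H.$$
Let $\hat i_k$ be an integer $z$ in this range that maximizes $\Pi([z-r,z+r])$.

**Theorem 2.2.** *Assume (A1) and (A2).*

(i) *If $r\psi_*^2\to x\in(0,\infty)$, then $P\{A_k(r)\}\to G(x)$ uniformly over $P\in\mathcal P$ and $1\le k\le K_0$.*

(ii) *If $r\psi_*^2\to\infty$ and $r\psi_*^2\ge c_0\log K$ for a fixed $c_0>4$, then $\inf_{P\in\mathcal P}P\{A(r)\}\to1$.*

To compare with Theorem 2.2 of KLL, write $L_w=\log(n_w\vee p)$. Every distribution covered there lies in $\mathcal P^\circ$ with $\delta=n_w$ and $\psi^2=46L_w/n_w\to0$. Their growth condition gives $\Lambda\le5L_w$, so (A2) holds. If $\log K=o(L_w)$, their error $n_w$ therefore improves to $O_P(n_w/L_w)$ for each change point. If also $K\to\infty$, all errors are at most $n_w\log K/(10L_w)$ with probability tending to one.

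The next theorem shows that no further improvement is possible.

**Theorem 2.3.** *Suppose that $\psi\to0$ and (A3) holds. Every estimator, randomized or not, satisfies the following.*

(i) *Under (A1) and (A2), if $r\psi_*^2\to x\in(0,\infty)$, then*
$$\limsup\ \inf_{P\in\mathcal P^\circ,\ 1\le k\le K_0}P\{A_k(r)\}\le G(x).$$

(ii) *Under (A1) and (A2), if $K\to\infty$ and $r\psi_*^2\le c_0\log K$ for a fixed $c_0\in(0,4)$, then $\inf_{P\in\mathcal P^\circ}P\{A(r)\}\to0$.*

(iii) *If $K\to\infty$ and $r\le\min(\delta/4,\ 3\log K/\psi^2)$, then $\inf_{P\in\mathcal P^\circ}P\{A(r)\}\to0$.*

By (iii), above the threshold the condition $\log K=o(\delta\psi^2)$ is necessary for a simultaneous error $o(\delta)$.

The least favourable distributions have a common factor, and the theorem remains true if $\Sigma$ is known. One coordinate jumps by about $\psi$. An amount $4\log p/\delta$ of its squared jump lies in its idiosyncratic noise, where it cannot be found. Only the remainder $\psi_*^2$, carried by the factor, is usable.

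For $p=1$, Verzelen et al. (2023) obtained the rates $\psi^{-2}$ and $\psi^{-2}\log K$ up to constants. In high dimensions, Chen, Wang and Wu (2022) and Liu and Liu (2026) follow a maximum-norm scan by an aggregation step and derive limit laws. Bastian et al. (2026) construct simultaneous confidence intervals from such scans. The Bayesian bound of Berlind, Cappello and Madrid Padilla (2025) carries a factor $\log n$.

To our knowledge, neither the exact minimax accuracy nor the correction (1) was known. The correction rules out oracle accuracy on $\mathcal P^\circ$ when $\delta\psi^2\asymp\log p$. The loss $\psi^2/\psi_*^2$ is arbitrarily large near $\delta\psi^2=4\log p$.

## 3 Change point detection in the covariance structure

Now a block is a pair of coordinates, $q=\binom p2$, and $\mathcal F$ is the set of nonconstant polynomials of degree at most two in a single block. Define $\psi_k$, $\mathcal P$, $\Lambda$ and $\psi_*$ by the same formulas. The class $\mathcal P$ allows the mean and covariance to change separately or together. Let $\mathcal P^\circ$ now be its subclass with $\mu_t\equiv0$.

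Only the set $\mathcal N$ needs a new definition. For each block, $\{f:\hat m_-(f)=0,\ \hat s(f)=1\}$ is the unit sphere of a five-dimensional Euclidean space with norm $\hat s$. Let $\mathcal N$ be the union of symmetric $\eta$-nets of these spheres, chosen so that $|\mathcal N|\le2q(3/\eta)^5$.

**Theorem 3.1.** *With these definitions, all statements of Theorems 2.1, 2.2 and 2.3 hold.*

For large $p$ the effective squared signal is thus asymptotic to $\psi^2-8\log p/\delta$. No sparsity or eigenvalue condition is required.

To compare with Theorem 3.2 of KLL, put $e=L_w/n_w\to0$. For a pair $(i,j)$, let $a$ and $\tau$ be the slope and residual variance in the regression of $x_i$ on $x_j$, and let $\sigma=\operatorname{Var}(x_j)$. Use primes for the adjacent segment. Their signal conditions imply that, at each change point, some pair satisfies
$$\frac{\tau}{\tau'}\vee\frac{\tau'}{\tau}\ge1+12\sqrt e\qquad\text{or}\qquad(a-a')^2\ge\frac{25}2\,e\Big(\frac\tau\sigma+\frac{\tau'}{\sigma'}\Big).\tag{5}$$

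**Proposition 3.2.** *For zero means and sufficiently small $e$, condition (5) implies $\psi_k^2\ge24e$.*

Their growth condition gives $\Lambda\le8L_w$ when $\delta=n_w$. Their class is therefore contained in ours with $\psi^2=24e$. When $\log K=o(L_w)$, the error for each change point again falls from $n_w$ to $O_P(n_w/L_w)$.

Wang, Yu and Rinaldo (2021) and Luo et al. (2026) obtain nearly optimal and optimal rates, respectively, under operator-norm criteria. They require the spacing times the squared signal to be at least of order $p$. Dette, Pan and Yang (2022) use an entrywise criterion for a single change and bound its smallest nonzero entry from below. Theorem 3.1 needs one sufficiently changed pair, depends on $p$ only through $\log p$, and is exact in the constant.

## 4 Discussion

We have determined the recovery threshold and the exact localization accuracy under componentwise signal conditions. The results are asymptotic and have two limitations.

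First, the procedure uses the parameters $(K,\delta,\psi)$ of the class, and Step 3 deliberately reduces strong changes to the least favourable signal level. We have not shown that the exact constants can be attained adaptively. Second, when $\log K\asymp\delta\psi^2$, simultaneous errors of order $\delta$ are unavoidable, but we have not determined the counting threshold in that regime.

## Appendix: Proofs of main results

We treat both structures together, writing $d=1$ for Section 2 and $d=2$ for Section 3. The arguments therefore also prove Theorem 3.1. Throughout, $n$ is large, $\mathcal E=\delta\psi^2$, and $c,C>0$ are constants depending only on $\epsilon$.

### A.1 A random walk lemma

**Lemma A.1.** *Let $\rho\to0$ and $J_\pm\rho^2\to\infty$. Let $\{S(j)\}_{0\le j\le J_+}$ and $\{S(-j)\}_{0\le j\le J_-}$ be independent random walks started at $0$, and put $S=-\infty$ elsewhere. Suppose that on each side the i.i.d. increments $\zeta$ satisfy*
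$$\log Ee^{\lambda\zeta}=\rho^2\{\lambda(\lambda-1)/2+o(1)\}\quad\text{for each fixed }\lambda\in\mathbb R.\tag{6}$$
*Let the integer $\hat z$ maximize $\sum_{|j-z|\le r}e^{S(j)}$.*

(a) *If $r\rho^2\to x\in(0,\infty)$, then $P(|\hat z|\le r)\to G(x)$.*

(b) *If $r\rho^2\to\infty$, then $P(|\hat z|>r)\le\exp\{-(1/4-o(1))r\rho^2\}$.*

**Proof.** (a) By (6), $S(\pm\lfloor\rho^{-2}\rfloor)\Rightarrow N(-1/2,1)$. For random walks, convergence at one time to the marginal of a Lévy process implies functional convergence (Kallenberg, 2002, Theorem 16.14). Thus $S(\lfloor t/\rho^2\rfloor)\Rightarrow W(t)-|t|/2$ locally uniformly.

On each side, $\exp\{S(j)/2+|j|\rho^2/10\}$ is a supermartingale. Hence $e^{S(j)}\le e^{2y-|j|\rho^2/5}$ for all $j$, with probability at least $1-2e^{-y}$. It follows that $\exp S(\lfloor\cdot/\rho^2\rfloor)\Rightarrow Z$ in $L^1(\mathbb R)$.

The function $\Phi(z)=\int_{z-x}^{z+x}Z$ has an almost surely unique maximizer $z_x$. To see this, fix rationals $s<s'$ and divide $Z$ by $Z(s+x)$. Condition on the increments of $W$ outside $[s+x,s'+x]$ and on its bridge inside. Then $\max_{z\le s}\Phi$ is fixed, while $\max_{z\ge s'}\Phi$ is strictly increasing in the remaining Gaussian variable $W(s'+x)-W(s+x)$. So the two maxima differ almost surely.

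Also $P(|z_x|=x)=0$, since $\Phi'(\pm x)=0$ forces $Z(\pm2x)=1$. Convergence in $L^1$ gives uniform convergence of the window integrals. Therefore $P(|\hat z|\le r)\to P(|z_x|\le x)$, and the expected maximal normalized window mass tends to $G(x)$.

To identify these two limits, consider a change from $N(-\rho/2,1)$ to $N(\rho/2,1)$, with a uniform prior on $M\gg\rho^{-2}$ consecutive locations. The Bayes probability of an error at most $r$ equals the expected maximal posterior window mass. The two limits apply to all but a fraction $o(1)$ of the locations, so $P(|z_x|\le x)=G(x)$.

(b) Put $y=r\rho^2$ and $J=\lceil\rho^{-2}\rceil$. Suppose $\hat z>r$. Compare the window at $\hat z$ with $[0,2r]$ and cancel their intersection. With $j_0=(\hat z-r)\wedge(2r+1)$, this gives
$$\sum_{0\le j<j_0}e^{S(j)}\le j_0\max_{j>2r}e^{S(j)}.$$
Since $j_0/(j_0\wedge J)\le3y$, we obtain
$$\max_{j>2r}S(j)\ge\min_{0\le j<J}S(j)-\log(3y).$$

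Fix $\gamma>0$. The maximal inequality and (6), with $\lambda=-1/\gamma$ and $\lambda=1/2$ respectively, give
$$P\Big\{\min_{0\le j<J}S(j)<-\gamma y\Big\}\le C_\gamma e^{-y},\qquad P\Big\{\max_{j>2r}S(j)\ge-2\gamma y\Big\}\le e^{\gamma y-(1/4-o(1))y}.$$
The case $\hat z<-r$ is symmetric, and $\gamma$ is arbitrary. ∎

### A.2 Analysis of the local fit

Under (A1) and (A2),
$$\eta\to0,\qquad\psi\le e^{-1/\eta},\qquad\mathcal E\ge e^{1/\eta}\log K,\qquad\log q\le\mathcal E/4,\qquad\psi_*\ge c\psi.\tag{7}$$
Call an event *negligible* if its probability is at most $Ce^{-c\eta^4\mathcal E}$. By (7), a union of $CK^2\eta^{-3}$ negligible events has probability $o(1)$.

Suppose $f\in\mathcal F$ has variance one under a Gaussian law. Then $f-Ef=\sum_j\{a_j(z_j^2-1)+a_j'z_j\}$ with independent standard normal $z_j$ and $\sum_j(2a_j^2+a_j'^2)=1$. Direct integration gives
$$\log Ee^{\lambda(f-Ef)}\le\frac{\lambda^2}{2(1-\sqrt2|\lambda|)},\qquad|\lambda|<1/\sqrt2.\tag{8}$$

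Call an i.i.d. sample *accurate* if, for every $f\in\mathcal F$, the fitted mean is within $\eta$ standard deviations of $Ef$ and the fitted variance has relative error at most $\eta$. After whitening each block, this holds once its at most five sample moments of orders one and two are within $c\eta$ of their expectations. By (7) and (8), a sample of size at least $h$ is inaccurate with probability at most $10qe^{-c\eta^2h}\le e^{-2\mathcal E}$.

For the laws on the two sides of a fit, write $\Delta(F)=E_+F-E_-F$, $v_\pm(F)=\operatorname{Var}_\pm F$ and $v=(v_++v_-)/2$.

**Lemma A.2.** *Assume (A1) and (A2), and consider the fit at a fixed $(l,g)$ with $g\in\{h,H\}$. The following hold outside a negligible event that does not depend on the core.*

(a) *If no change point lies within $3g$ of $l$, then $|\hat\Delta(U)|\le2\eta\psi$.*

(b) *If $|l-i_k|\le g$ for some $1\le k\le K_0$, then $\hat\Delta(U)>2\eta\psi$ and*
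$$\Delta(T)\ge c\psi,\qquad\frac{\psi_*^2v(T)}{\Delta(T)^2}\le1+C\eta,\qquad\frac{\psi_*^2|v_+(T)-v_-(T)|}{\Delta(T)^2}\le C\eta.\tag{9}$$
*Moreover, $F=T$ satisfies*
$$|\bar F_\pm-E_\pm F|\le\eta\psi,\qquad|\hat v(F)-v(F)|\le\eta.\tag{10}$$

**Proof.** *Pilot and validation.* In both cases the pilot and validation observations on each side share one law. Condition on accurate pilot samples. Every $f\in\mathcal N$ then has $v(f)\le1+2\eta$ and $|E_-f|\le2\eta$.

Clipping is 1-Lipschitz. So, by (8) and convexity, every convex combination $u$ of the functions $[f]_b$ satisfies
$$|u|\le b,\qquad v(u)\le1+2\eta,\qquad E_\pm(u-E_\pm u)^4\le C.\tag{11}$$

Let $F$ be determined by the pilot and training samples, with $|F|\le b$ and $v_\pm(F)\le C$. Apply Bernstein's inequality to $F$ and to $(F-E_\pm F)^2$. The latter is bounded by $4/\psi$ and has variance at most $C/\psi$. We find that (10) fails with probability at most $Ce^{-cg\eta^2\psi^2}$, which is negligible. Taking $F=U$ proves (a).

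*The best clipped function.* In case (b), all observations of the fit outside the core lie in segment $k-1$ on the left and segment $k$ on the right. Let $f^*$ attain $\theta=\max_{f\in\mathcal N}\Delta([f]_b)$. Since $\mathcal N$ is symmetric, $|\Delta(u)|\le\theta\le2b$ for every $u$ as above.

By (3), accuracy and the net property, some $f\in\mathcal N$ has $\Delta(f)=(1-2\eta)\psi+s$ with $s\ge0$. By monotonicity, $E_+[f]_b\ge E_+[f-s]_b$. Both $f$ under $E_-$ and $f-s$ under $E_+$ have bounded fourth moments, so clipping changes their means by at most $Cb^{-3}=C\psi^{3/2}$. Hence
$$\theta\ge(1-3\eta)\psi.\tag{12}$$

*Training.* Define the concave functional
$$\Gamma(u)=2\psi\Delta(u)-\psi^2v(u).$$
The variable $Y=\frac\psi2\{u(X^+)-u(X^-)\}$ satisfies $|Y|\le\sqrt\psi\le\eta$, and
$$EY=\frac{\psi\Delta(u)}2,\qquad EY^2=\frac{\psi^2v(u)}2+\frac{\psi^2\Delta(u)^2}4.$$
Here $\psi^2v(u)\le C\psi\theta$ by (11) and (12), and $\psi^2\Delta(u)^2\le2b\psi^2\theta\le\eta\psi\theta$. For $|y|\le\eta$ we have $(1+y)^{\pm\eta}\le1\pm\eta(y-y^2/2)+C\eta^2y^2$. Therefore
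$$E(1+Y)^{\pm\eta}\le\exp\{\pm\eta\Gamma(u)/4+C\eta^2\psi\theta\}.\tag{13}$$

Let $\bar B_t=|\mathcal N|^{-1}\sum_fB_{t,f}$. By (4), $u_t$ depends only on earlier training pairs, and
$$\bar B_t/\bar B_{t-1}=1+\frac\psi2\{u_t(X_t^+)-u_t(X_t^-)\}.$$
Iterate (13), with the plus sign for $u_t$ and the minus sign for $[f^*]_b$, and apply Markov's inequality. Outside an event of conditional probability at most $2e^{-\eta^2N\psi\theta}$, which is negligible,
$$\log\bar B_N\le\frac14\sum_{t=1}^N\Gamma(u_t)+C\eta N\psi\theta,\qquad\log B_{N,f^*}\ge\frac N4(2\psi\theta-\psi^2)-C\eta N\psi\theta.$$

Now $\bar B_N\ge B_{N,f^*}/|\mathcal N|$. Also $N\ge(1-5\eta)\delta$ and (7) give $4\log|\mathcal N|/N\le4\log q/\delta+C\eta\psi^2$. By concavity,
$$\Gamma(U)\ge\frac1N\sum_{t=1}^N\Gamma(u_t)\ge(2-C\eta)\psi\theta-\psi^2-\frac{4\log q}\delta\ge\psi_*^2-C\eta\psi^2.$$
Rearranging,
$$\Delta(U)\ge\frac{\psi_*^2+\psi^2v(U)}{2\psi}-C\eta\psi.\tag{14}$$

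Dropping $v(U)$ in (14) gives $\Delta(U)\ge c\psi$, and so $\hat\Delta(U)>2\eta\psi$. The arithmetic–geometric mean inequality in (14) gives
$$\psi_*\sqrt{v(U)}\le\Delta(U)+C\eta\psi\le(1+C\eta)\Delta(U).$$
Thus $U$ satisfies the first two inequalities of (9).

*The choice of $T$.* By (7), any function with $\Delta\ge\eta/2$ and $v_\pm\le C$ satisfies all of (9). If $\hat\Delta(U)>\eta$, this applies to $T=U$.

Otherwise $0<\Delta(U)\le2\eta$, which is a condition on the pilot and training samples only. Under it, $|E_\pm U|\le C\eta$ and $E_\pm U^4\le C$. Hence $v_\pm(U')\le C$, and (10) holds for $\pm U'$ outside a negligible event. Since $0\le E_\pm(U^2-U')\le C/b$, we also have
$$\Delta(U')=v_+(U)-v_-(U)+O(\eta).$$
If $|\hat\Delta(U')|>\eta$, then $T=\pm U'$ and $\Delta(T)\ge\eta/2$. If not, then $T=U$ and $|v_+(U)-v_-(U)|\le C\eta$. In both cases (9) follows. ∎

### A.3 Proofs of the upper bounds

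**Proof of Theorem 2.1(i).** Step 1 uses at most $2n/h\le e^{\mathcal E}$ samples. With probability $1-o(1)$, every one of them that lies within a single segment is accurate.

Suppose $[l-D,l+\delta)$ contains no change point. In each block, fix an $\eta$-net of the centered functions of true variance one. An alarm at $l$ forces $|\hat m_+(f)-\hat m_-(f)|>(1-4\eta)\psi$ for one of these $Cq\eta^{-5}$ functions.

This difference has variance $(1+O(\eta))/\delta$. By (8), the Chernoff bound with parameter $\delta\psi$ bounds each such probability by $2e^{-(1-C\eta)\mathcal E/2}$. The total over $f$ and $l$ is at most
$$C\eta^{-7}(qn/\delta)\,e^{-(1-C\eta)\mathcal E/2}=o(1),$$
by (A2). So, with probability $1-o(1)$, every alarm is within $D$ of a change point. All candidates then belong to the deterministic set of grid points within $4KD$ of $\{i_0,\dots,i_{K_0}\}$. This set has at most $CK^2\eta^{-3}$ elements.

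Next suppose $i_k-i_{k-1}\ge2D$, and take the grid point $l\in(i_k-h,i_k]$. Its two samples lie in segments $k-1$ and $k$. Let $f$ attain (3), scaled so that $v(f)=1$. By (8), outside a negligible event, $|\hat m_+(f)-\hat m_-(f)|\ge(1-\eta)\psi$. Since $\hat s(f)\le1+\eta/2$, there is an alarm at $l$.

Every change point lies within $2KD$ of such an $i_k$ or of time $1$. Hence every change point has a candidate within distance $h$.

Apply Lemma A.2 to all points of the deterministic set at which the fit is defined. With probability $1-o(1)$, each change point has an accepted point within $h$, and each accepted point is within $3h$ of a change point. Since $6h<\delta/2$,
$$\inf_{P\in\mathcal P}P\big(\hat K=K_0,\ |\tilde i_k-i_k|\le3h\text{ for all }k\big)\to1.\tag{15}$$
This proves the claim. ∎

**Proof of Theorem 2.2.** First run Step 3 at a deterministic $l$ with $|l-i_k|\le2H/3$. Condition on observations outside the core for which Lemma A.2(b) holds. By (9) and (10),
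$$\beta=(1+O(\eta))\psi_*/\Delta(T)\le C,\qquad\beta^2v_\pm(T)=\beta^2\hat v(T)+O(\eta),\qquad\beta^2\hat v(T)\le1+C\eta.$$

The $V_t$ are therefore independent with variance $1+O(\eta)$. Their mean is $-(1+O(\eta))\psi_*/2$ before $i_k$ and $(1+O(\eta))\psi_*/2$ from $i_k$ on. Each $\psi_*V_t$ is the sum of a Gaussian variable and an independent variable bounded by $C\sqrt\psi$.

A Taylor expansion now shows that $S(j)=\log\{\Pi(i_k+j)/\Pi(i_k)\}$ satisfies (6) with $\rho=\psi_*$. Also $J_\pm\ge H/3$ and $H\psi_*^2\ge c\eta\mathcal E\to\infty$. Lemma A.1 thus applies along any sequence of $P$, $k$, $l$ and conditioning values, and hence uniformly.

For (i), condition on $\omega$. Except for a fraction at most $6h/H=o(1)$ of its values, all integers within $3h$ of $i_k$ have the same nearest point in $\omega+H\mathbb Z$. On the event in (15), Step 3 then uses this deterministic point. Lemma A.1(a) gives the result.

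For (ii), given $\omega$, the event in (15) leaves at most two possible centres for each $k$, both within $2H/3$ of $i_k$. By Lemmas A.1(b) and A.2,
$$P\{A(r)^c\}\le o(1)+2K\exp\{-(1/4-o(1))r\psi_*^2\}\to0.\qquad∎$$

### A.4 Proofs of the lower bounds

**Modules.** Put $\kappa=(1+\psi)\psi$. Given $m\ge1$ and $a\in[0,1]$, let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and set
$$w_i=ae_0+\sqrt{1-a^2}\,e_i,\qquad\rho=\kappa a^d.$$
We use $a=1$ only with $m=1$. A *module* has a sign $\varsigma=\pm1$ and a label $\iota\in\{1,\dots,m\}^d$.

- For $d=1$, its latent vector is $\xi\sim N(\varsigma\kappa w_\iota/2,\,I)$. The observed coordinates are $w_i^T\xi$, $i\le m$.
- For $d=2$ and $\iota=(i,j)$, it has two jointly Gaussian standard normal vectors $\xi,\xi'$ with cross-covariance $\varsigma\kappa w_iw_j^T/2$. The observed coordinates are the projections of $\xi$ and $\xi'$ on $w_1,\dots,w_m$.

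We also allow the label $0$, for which the mean is $\varsigma\rho e_0/2$ or the cross-covariance is $\varsigma\rho e_0e_0^T/2$. The law of the zeroth latent coordinates does not depend on the label.

The observed covariance is always positive definite. Flipping the sign with a fixed nonzero label gives $\psi_k^2\ge\kappa^2/(1+\kappa^2/4)\ge\psi^2$. Revealing the latent vectors can only help an estimator, so we reveal them.

Let $p_0,p_1$ be two such latent densities, or their marginals. Let $\varrho$ be the Euclidean distance between their means when $d=1$, and the Frobenius distance between their cross-covariances when $d=2$. For fixed real $\alpha$,
$$\log\int p_1^{1+\alpha}p_0^{-\alpha}=\{\alpha(1+\alpha)/2+o(1)\}\varrho^2.\tag{16}$$
For $d=1$ this is exact. For $d=2$, the left side equals
$$-\frac12\sum_j\{\log(1-\alpha\lambda_j)+\alpha\log(1+\lambda_j)\},$$
where the $\lambda_j$ are the eigenvalues of $\Sigma_0^{-1}\Sigma_1-I$ for the two latent covariances. These are $O(\kappa)$ and satisfy $\sum_j\lambda_j^2=(2+o(1))\varrho^2$, which gives (16).

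**Lemma A.3.** *Fix $\gamma\in(0,1/4)$. Suppose $\kappa\to0$, $m\to\infty$ and $N(\kappa^2-\rho^2)\le8(1-3\gamma)d\log m$. Let $P_\iota$ be the law of $N$ independent latent observations with label $\iota$ and any fixed sequence of signs. Then*
$$\mathrm{TV}\Big(m^{-d}\sum_{\iota\ne0}P_\iota,\ P_0\Big)\le3m^{-\gamma^2/2}.$$

**Proof.** Let $L_\iota=dP_\iota/dP_0$. Apply (16) with $\alpha=\gamma$ and $\varrho^2=(\kappa^2-\rho^2)/4$. This gives $E_\iota L_\iota^\gamma\le m^{d\gamma(1-2\gamma)}$, so
$$P_\iota(L_\iota>m^{d(1-\gamma)})\le m^{-d\gamma^2}.$$

For $d=2$, let $L_{i\cdot}$ and $L_{\cdot j}$ be the likelihood ratios of the coordinates $(\xi_0,\xi_i,\xi_0')$ and $(\xi_0,\xi_0',\xi_j')$. For these marginals,
$$\varrho^2=\kappa^2a^2(1-a^2)/4\le(\kappa^2-\rho^2)/8.$$
Hence each of the two ratios exceeds $m^{1-\gamma}$ with $P_{ij}$-probability at most $m^{-\gamma^2}$.

Set $\tilde L_\iota=L_\iota$ if none of these thresholds is exceeded, and $\tilde L_\iota=0$ otherwise. Let $L$ and $\tilde L$ be the averages over nonzero labels. Then $E_0\tilde L\ge1-3m^{-\gamma^2}$.

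Under $P_0$, given the zeroth coordinates, the other coordinates are independent and each $L_\iota$ has conditional mean one. This gives three bounds.

- If $\iota$ and $\iota'$ differ in every position, then $E_0\tilde L_\iota\tilde L_{\iota'}\le1$.
- If $\iota=\iota'$, the expectation is at most $m^{d(1-\gamma)}$.
- If $\iota=(i,j)$ and $\iota'=(i,j')$ with $j\ne j'$, it is at most $E_0[L_{i\cdot}^2\mathbf 1\{L_{i\cdot}\le m^{1-\gamma}\}]\le m^{1-\gamma}$. The same holds for a shared second index.

Thus $E_0\tilde L^2\le1+3m^{-\gamma}$, and
$$E_0|L-1|\le E_0(L-\tilde L)+\{E_0(\tilde L-1)^2\}^{1/2}\le6m^{-\gamma^2/2}.\qquad∎$$

Below, $m=\lfloor(p-2)/4\rfloor$ unless stated otherwise, so that $d\log m\sim\log q$. Coordinates outside the modules are independent and standard normal, apart from at most one *visible change*. At such a change, one of these coordinates has its mean raised to $1$ if $d=1$, or its variance raised to $2$ if $d=2$. It suffices to argue along subsequences.

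**Proof of Theorem 2.1(ii).** Take $a=0$ and $\gamma=\epsilon/4$.

Suppose first that $\Lambda=4\log q$. Use one module with a uniform nonzero label on $[1,2\delta]$ and label $0$ afterwards. Flip its sign at $\delta+1$, and put a visible change at $2\delta+1$. Each resulting law lies in $\mathcal P^\circ$ and has $K_0=2$. By Lemma A.3 with $N=2\delta$, their mixture is within $o(1)$ in total variation of the law with only the visible change, which has $K_0=1$.

Now suppose that $\Lambda=2\log(qn/\delta)$. Start from the standard normal law $P_0$, which has $K_0=0$. Choose $1\le j\le\lfloor n/\delta\rfloor-2$ and a nonzero label. On $(j\delta,(j+1)\delta]$, use a module with this label, positive sign, and $2\kappa$ in place of $\kappa$. This gives $R$ laws in $\mathcal P^\circ$ with $K_0=2$, where $\log R\sim\log(qn/\delta)$.

Since $a=0$, distinct likelihood ratios satisfy $E_0LL'=1$. Also $\delta\kappa^2/2\le(1-3\gamma)\log R$. By (16), each ratio exceeds $R^{1-\gamma}$ with probability at most $R^{-\gamma^2}$ under its own law. The average of the ratios truncated at this level has mean $1-o(1)$ and second moment at most $1+R^{-\gamma}$. So the mixture is within $o(1)$ of $P_0$.

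In either case, the two probabilities of a correct count sum to at most $1+o(1)$. ∎

**Proof of Theorem 2.3.** *The prior.* Given $2\le K'\le K$ and $M\le\delta$, put
$$i_k=1+k(\delta+M)+\nu_k,\qquad1\le k\le K',$$
where $\nu_k\in\{0,\dots,M\}$ and $\nu_{K'}=0$. By (A3), every segment has length at least $\delta$.

Use two independent modules, one for odd $k$ and one for even $k$. For $k<K'$, the module of $k$ flips sign at $i_k$ and carries an independent uniform nonzero label on $[i_{k-1},i_{k+1})$. At all remaining times a module has label $0$. Put a visible change at $i_{K'}$. All these laws lie in $\mathcal P^\circ$, and for $d=1$ they share one covariance matrix.

*Removing the labels.* In (i) and (ii) we will have $M=o(\delta)$. Fix a small $\gamma>0$. If $\log q/\mathcal E$ is bounded away from zero, choose $a$ so that
$$\kappa^2-\rho^2=(1-4\gamma)\frac{4\log q}\delta.$$
Given $\nu$, apply Lemma A.3 to each labelled interval, whose length is at most $2\delta+4M$. Replacing all labels by $0$ changes the mixture by at most $3Km^{-\gamma^2/2}$ in total variation. This is $o(1)$ by (A1).

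If instead $\log q/\mathcal E\to0$, take $m=a=1$, so that the labels have no effect. In both cases,
$$\psi_*^2\le\rho^2\le(1+C\gamma)\psi_*^2.\tag{17}$$

With all labels equal to $0$, each $\nu_k$ affects only $M$ consecutive observations, and these stretches are disjoint. Independent priors on the $\nu_k$ thus give independent posteriors. By (16) with $\alpha=-\lambda$ and $\varrho=\rho$, the log-likelihood of $\nu_k$, centered at its true value, is a two-sided random walk satisfying (6).

*Part (i).* Take $K'=2$, $M=\lceil\delta/\sqrt{\mathcal E}\rceil$ and $\nu_1$ uniform on $\{0,\dots,M\}$. Then $M\rho^2\to\infty$. The Bayes rule maximizes the posterior window mass, and Lemma A.1(a) applies to all but a fraction $o(1)$ of the values of $\nu_1$. By (17), its success probability is at most $G((1+C\gamma)x)+o(1)$. Now let $\gamma\to0$.

*Part (ii).* We may take $r=\lfloor c_0\log K/\psi_*^2\rfloor$. Let $K'=K$ and $M=2r+1=o(\delta)$. For $k<K$, let the $\nu_k$ be independent and uniform on $\{0,M\}$. On $A(r)$, rounding identifies every $\nu_k$.

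Let $S$ be the log-likelihood ratio for one of these tests, and let $E$ denote expectation under its null. Let $Q$ have density proportional to $e^{S/2}$ with respect to that null. By (6),
$$\log E_Qe^{\lambda S}=M\rho^2\{\lambda^2/2+o(1)\},$$
so $S/(M\rho^2)\to0$ in $Q$-probability. The Bayes error of the test is therefore
$$\pi_n=\tfrac12E(1\wedge e^S)=\tfrac12\,Ee^{S/2}\,E_Qe^{-|S|/2}=\exp\{-(1/8+o(1))M\rho^2\}.\tag{18}$$
By (17), $\pi_n\ge K^{-(1+C\gamma)c_0/4-o(1)}$. For small $\gamma$, the probability of identifying all the $\nu_k$ is at most $(1-\pi_n)^{K-1}\to0$.

*Part (iii).* Use the same prior with $m=a=1$ and $M=2r+1\le\delta$. Then $M\rho^2\le(6+o(1))\log K$. The Bayes error decreases with $M$, so (18) gives $\pi_n\ge K^{-3/4-o(1)}$. Again $(1-\pi_n)^{K-1}\to0$. ∎

### A.5 Proof of Proposition 3.2

Suppose a linear form $y$ in $(x_i,x_j)$ has variance ratio $R\ge1+12\sqrt e$ across the change, in either direction. Taking $f=y^2$ in (3) gives
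$$\psi_k^2\ge\frac{(R-1)^2}{R^2+1}\ge(72-o(1))e.$$
If the first condition in (5) holds, say with $\tau'>\tau$, this applies to $y=x_i-ax_j$. It applies to $y=x_j$ unless $\sigma'/\sigma=1+O(\sqrt e)$.

In the remaining case, take $f=x_j(x_i-ax_j)$ and put $s=(a'-a)\sigma'$. The two means of $f$ are $0$ and $s$, and its two variances are $\sigma\tau$ and $\sigma'\tau'+2s^2$. The second condition in (5) gives $2s^2\ge(25-o(1))e(\sigma\tau+\sigma'\tau')$. Hence $\psi_k^2\ge(25-o(1))e$. ∎
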